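\documentclass{article}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ts}{\theta^*}
\newcommand{\h}{\tfrac12}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Global Convergence of Kalman, Laplace, Variational and\\
Assumed-Density Filters for Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Four classical algorithms fit a logistic regression in one pass by
maintaining a Gaussian approximation to the posterior: the extended
Kalman filter, the online Laplace approximation, recursive variational
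Bayes, and assumed-density filtering. Existing analyses either assume
that these recursions converge, or alter them with truncated weights,
large batches or a warm start. We prove that all four converge as they
stand. From every Gaussian prior, and for all stationary ergodic data
with square-integrable features and a unique risk minimizer, the mean
tends almost surely to that minimizer. In a correctly specified model
it is asymptotically efficient, and the Gaussian approaches the exact
posterior in total variation. The results extend to multinomial models
and, for the last three algorithms, to probit regression.

The proof writes each filter as a follow-the-regularized-leader
algorithm with proximal regularization, three of them with implicit
updates. This gives a regret bound that is only linear, but a linear
bound already forces the precision matrix to grow in every direction.
We also show that stationarity cannot be replaced by persistent
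excitation: on an adaptive design with four points in the plane, each
filter fails while maximum likelihood is consistent.
\end{abstract}

\noindent\textbf{Keywords:} online learning, extended Kalman filter,
assumed-density filtering, implicit updates, follow-the-leader
algorithms, Bernstein--von Mises theorem

\section{Introduction}

A Bayesian learner with bounded memory cannot keep its exact posterior,
and the usual remedy is to keep a Gaussian. Before round $t$ the learner
holds $q_{t-1}=\N(m_{t-1},P_{t-1}^{-1})$ on $\R^d$. An example arrives,
with convex negative log-likelihood $f_t$. The learner forms the
one-step posterior
\begin{equation}\label{eq:tilt}
 \tilde q_t(\theta)\ \propto\ q_{t-1}(\theta)\,e^{-f_t(\theta)},
\end{equation}
replaces it by a Gaussian $q_t$, and discards the example. We call such
an algorithm a \emph{filter}. There are four standard choices of $q_t$:
\begin{itemize}
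\item The extended Kalman filter (EKF) expands $f_t$ at the old mean.
Its use for logistic regression goes back to \citet{walker}; see also
\citet{spiegelhalter}. It is also known as the stochastic Newton method.
\item The online Laplace approximation expands $f_t$ at the mode of
$\tilde q_t$. \citet{chapelle} use a diagonal version for Thompson
sampling.
\item Recursive variational Bayes (VB) minimizes
$\mathrm{KL}(q_t\,\|\,\tilde q_t)$ \citep{lambert}.
\item Assumed-density filtering (ADF) matches the mean and covariance
of $\tilde q_t$ \citep{opper}.
\end{itemize}

A filter never revisits an approximation it has made. Does it still
find the right parameter? As far as we know, this has been open for
all four filters, even for a correctly specified logistic model with
bounded i.i.d.\ features.

\citet{opper} derives the asymptotic efficiency of ADF on the
assumption that it converges. \citet{bercu} prove consistency and
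asymptotic normality for a \emph{truncated} EKF, in which the weight of
example $t$ in the precision matrix is not allowed to fall below a
negative power of $t$. Their data are i.i.d., and their limit theorem
uses fourth moments. \citet{vilmarest} bound the risk of the original
EKF under a convergence hypothesis, which for logistic regression they
verify only for the truncated version. Online Bernstein--von Mises
theorems are known for large batches \citep{lee25} and for an algorithm
with a warm-start phase \citep{lee26}. These allow the dimension to
grow, whereas ours is fixed. Analyses of the EKF as an incremental
optimization method assume a uniform lower bound on the curvature
\citep{bertsekas,gurbuz}, which the logistic loss does not have. For
predictive guarantees with approximate posteriors, see also
\citet{ohn}.

We answer the question affirmatively, with one argument for all four
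filters. The recursions are unmodified, the prior is any Gaussian, and
examples arrive one at a time. Consistency requires neither
independence nor a correct model, and the features need only two
moments.

The argument rests on an idea of \citet{mcmahan}. He showed that a
mirror descent step in a growing metric is a
follow-the-regularized-leader (FTRL) step whose regularizers are
centered at the past iterates. This remains true for implicit updates,
provided each loss is linearized at the \emph{next} iterate. His aim
was to compare algorithms whose regularizers are designed to give low
regret. In a filter the regularizers are dictated by the likelihood,
and regret can be linear. We use the FTRL form for a different purpose,
as a proof of stability. Table~\ref{table} shows the four filters in
this form.

\paragraph{Application to Adaptive Designs}
Filters are often run on features chosen in response to earlier
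outcomes. Maximum likelihood remains consistent in that setting if the
features are bounded and persistently exciting, meaning that the least
eigenvalue of the design matrix grows linearly. Section~\ref{sec:fail}
shows that none of the four filters has this property.

\begin{table}[t]
\centering
\begin{tabular}{llll}
 & (A) measure $\pi_t$ & (B) center $c_t$ & (C) increment $Q_t$\\ \hline
EKF & point mass at $m_{t-1}$ & $m_{t-1}$ & $\E_{\pi_t}\nabla^2 f_t$\\
Laplace & point mass at $m_t$ & $m_t$ & $\E_{\pi_t}\nabla^2 f_t$\\
VB & $q_t$ & $m_t$ & $\E_{\pi_t}\nabla^2 f_t$\\
ADF & $\tilde q_t$ & $m_t$ & within the bounds of Eq.~\eqref{eq:prec}\\ \hline
\end{tabular}
\caption{Each filter's mean minimizes the prior's quadratic plus
$\sum_{s\le t}\big(g_s\cdot\theta+\h\norm{\theta-c_s}_{Q_s}^2\big)$,
where $g_s=\E_{\pi_s}\nabla f_s$ (Theorems~\ref{thm:four}
and~\ref{thm:ftrl}). The filters differ in (A) where the loss is
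differentiated, (B) where the new regularizer is centered, and (C) how
much regularization is added.}
\label{table}
\end{table}

\section{Algorithms and Convergence Guarantees}\label{sec:algs}

Our main example has features $x_t\in\R^d$, labels $y_t\in\{0,1\}$, and
the logistic loss
$f_t(\theta)=\log(1+e^{x_t\cdot\theta})-y_t\,x_t\cdot\theta$. The probit
loss is $f_t(\theta)=-\log\Phi\big((2y_t-1)\,x_t\cdot\theta\big)$, where
$\Phi$ is the standard normal distribution function. We write
\[
 \Sigma_t=P_t^{-1},\qquad Q_t=P_t-P_{t-1},\qquad \Delta_t=m_t-m_{t-1}.
\]
All filters start from an arbitrary $m_0\in\R^d$ and $P_0\succ0$. The
EKF updates by
\[
 P_t=P_{t-1}+\nabla^2f_t(m_{t-1}),\qquad
 m_t=m_{t-1}-\Sigma_t\nabla f_t(m_{t-1}).
\]
The Laplace filter updates by
\[
 m_t=\argmin_\theta\ f_t(\theta)+\h\norm{\theta-m_{t-1}}^2_{P_{t-1}},
 \qquad P_t=P_{t-1}+\nabla^2f_t(m_t).
\]
VB takes the Gaussian $q_t$ that minimizes
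$\mathrm{KL}(q_t\,\|\,\tilde q_t)$. ADF takes $m_t$ and $\Sigma_t$ to be
the mean and covariance of $\tilde q_t$.

\subsection{Implicit and Explicit Filters}

Suppose $0\preceq\nabla^2f_t\preceq\beta_tI$. We call a filter
\emph{admissible} if on each round there is a probability measure
$\pi_t$, with mean $c_t$ and covariance at most $\Sigma_{t-1}$, such that
$g_t=\E_{\pi_t}\nabla f_t$ and $\bar H_t=\E_{\pi_t}\nabla^2f_t$ satisfy
\begin{gather}
 P_{t-1}\Delta_t+g_t+Q_t(m_t-c_t)=0,\label{eq:mean}\\
 \frac{\bar H_t}{1+\beta_t\norm{\Sigma_{t-1}}}\ \preceq\ Q_t\ \preceq\ \bar H_t.
 \label{eq:prec}
\end{gather}
We further require that either $c_t=m_t$ on every round, in which case
the filter is \emph{implicit}, or $c_t=m_{t-1}$ on every round, in which
case it is \emph{explicit}. The convergence proof uses no other
property of the algorithms.

\subsection{Motivation for a Regret Analysis}

The difficulty is a circular dependence. Convergence of $m_t$ requires
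the step sizes $\Sigma_t$ to shrink. But the logistic Hessian at $c$ is
$\sigma'(x_t\cdot c)\,x_tx_t^\top$, with $\sigma(z)=1/(1+e^{-z})$, and
this is exponentially small in $|x_t\cdot c|$. If the mean wanders far
away, the precision may stop growing, and then nothing obviously brings
the mean back. Truncation removes the circle by force.

Regret analyses take a different route. \citet{aioli,gaf} scale the
curvature down by a factor of the order of the comparator's norm, so
that their quadratic models lie below the losses. This gives
logarithmic regret on every sequence, but the resulting matrix no
longer approximates the posterior precision.

We keep the full curvature and ask for much less than logarithmic
regret. In the FTRL form, round $t$ charges the comparator $0$ a penalty
$\h c_t^\top Q_tc_t$. For the EKF and the Laplace filter this equals
$\h z^2\sigma'(z)$ with $z=x_t\cdot c_t$, which is bounded however large
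$c_t$ may be. So the average loss of the filter is bounded. It must
therefore spend a positive fraction of its time in a compact set, and
there it gains precision at a constant rate.

\subsection{Summary of Results}

We first state the result for the familiar models. Let $F=\E f_1$. We
call the model \emph{correctly specified} if, for some $\ts$, it gives
the conditional law of $y_t$ given $x_t$ and all earlier examples. In
that case $\ts$ minimizes $F$.

\begin{corollary}\label{cor:main}
Let $(x_t,y_t)$ be stationary and ergodic, with $\E\norm{x_1}^2<\infty$
and $\E x_1x_1^\top\succ0$. Let $f_t$ be the logistic loss, suppose $F$
has a minimizer $\ts$, and let $H=\nabla^2F(\ts)$. Then for each of the
four filters and every Gaussian prior,
\[
 m_T\to\ts\quad\text{and}\quad P_T/T\to H\qquad\text{almost surely.}
\]
If the model is correctly specified, then
$\sqrt T(m_T-\ts)\Rightarrow\N(0,H^{-1})$, and the total variation
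distance between $q_T$ and the exact posterior tends to zero in
probability. The same conclusions hold for the probit loss with the
Laplace, VB and ADF filters.
\end{corollary}

For the general result, let $f_t=f(\cdot\,;\xi_t)$ for a stationary
ergodic sequence $\xi_t$. Below, $\beta_t$, $b_t$ and $G_t$ are
non-negative measurable functions of $\xi_t$.
\begin{itemize}
\item[(A1)] Each $f_t$ is non-negative and $C^2$, with
$0\preceq\nabla^2f_t\preceq\beta_tI$. Both $\bar\beta=\E\beta_1$ and
$\E f_1(0)$ are finite.
\item[(A2)] The null space of $\nabla^2f_t(\theta)$ does not depend on
$\theta$. The risk $F$ has a minimizer $\ts$, and
$H=\E\nabla^2f_1(\ts)\succ0$.
\item[(A3)] For some constant $a\in[0,2)$ and all $\theta$, we have
$\theta^\top\nabla^2f_t(\theta)\,\theta\le a\,\theta\cdot\nabla f_t(\theta)+b_t$,
where $\E b_1<\infty$.
\item[(A4)] If the filter is explicit, then $\norm{\nabla f_t}\le G_t$
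everywhere, where $\E G_1^2<\infty$. If it is implicit, we assume nothing
more and set $G_t=0$.
\end{itemize}
Condition (A3) asks for regular growth that is slower than cubic. For a
loss homogeneous of degree $p$, its inequality holds with $a=p-1$.

\begin{theorem}\label{thm:main}
Under (A1)--(A4), every admissible filter satisfies $m_T\to\ts$ and
$P_T/T\to H$ almost surely. Suppose in addition that the scores
$\nabla f_t(\ts)$ are martingale differences with finite covariance $V$,
and let $S_T=\sum_{t\le T}\nabla f_t(\ts)$. Then
\begin{equation}\label{eq:expansion}
 \sqrt T\,(m_T-\ts)=-H^{-1}\frac{S_T}{\sqrt T}+o_P(1)
 \ \Rightarrow\ \N(0,H^{-1}VH^{-1}).
\end{equation}
Moreover, the total variation distance between $q_T$ and the posterior
$\Pi_T\propto q_0\,e^{-f_{1:T}}$ tends to zero in probability.
\end{theorem}

The expansion in Eq.~\eqref{eq:expansion} is the same as that of the
maximum likelihood estimator. The hypothesis on the scores holds for
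any i.i.d.\ data with $\E\norm{\nabla f_1(\ts)}^2<\infty$, so the second
part also covers misspecified logistic regression.

\subsection{Notation and Technical Background}

Following \citet{mcmahan}, a subscript $1{:}t$ denotes a sum over the
first $t$ rounds. Norms are Euclidean or operator norms, and
$\norm{v}_A^2=v^\top Av$. A non-negative function $f$ with
$\beta$-Lipschitz gradient satisfies $\norm{\nabla f}^2\le2\beta f$, and
hence
\begin{equation}\label{eq:selfbound}
 f(u)\le2f(v)+\beta\norm{u-v}^2\qquad\text{for all }u,v.
\end{equation}
Under (A1) and (A2), dominated convergence then shows that $F$ is finite
and $C^2$, with $\nabla^2F\preceq\bar\beta I$ and $\nabla^2F(\ts)=H$.
Thus $\ts$ is its only critical point, and its sublevel sets are compact.
Besides the ergodic theorem and Doob's maximal inequality, we rely on
three known facts.

\begin{theorem}\label{thm:std}\mbox{}
\begin{enumerate}
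\item[A.] \citep[Theorems 10.8 and 25.7]{rockafellar} If differentiable
convex functions on $\R^d$ converge on a dense set to a differentiable
convex function, then they and their gradients converge uniformly on
compact sets.
\item[B.] Let $W$ be $C^2$ with $cI\preceq\nabla^2W\preceq CI$ for some
$c,C>0$, and let $\pi\propto e^{-W}$. Then $\E_\pi\nabla W=0$ and
\[
 (\E_\pi\nabla^2W)^{-1}\preceq\Cov(\pi)\preceq\E_\pi\big[(\nabla^2W)^{-1}\big].
\]
The left inequality is the Cram\'er--Rao bound for a location family.
The right one is due to \citet{brascamp}.
\item[C.] \citep{billingsley} If $S_T$ is a sum of stationary ergodic
martingale differences with finite covariance $V$, then
$S_T/\sqrt T\Rightarrow\N(0,V)$.
\end{enumerate}
\end{theorem}

By part A and the ergodic theorem, almost surely $f_{1:T}/T\to F$ and
$\nabla f_{1:T}/T\to\nabla F$ uniformly on compact sets.

\section{Gaussian Filters Follow The Leader}\label{sec:equiv}

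The Laplace filter is visibly an implicit mirror descent step. VB and
ADF are implicit steps too, once the gradient at the next point is
replaced by an average around that point.

\begin{theorem}\label{thm:four}
Let each $f_t$ be $C^2$ with $0\preceq\nabla^2f_t\preceq\beta_tI$. Then
all four filters are admissible, with the measures $\pi_t$ of
Table~\ref{table}. The EKF is explicit and the other three are implicit.
\end{theorem}

The proof is at the end of this section. The next result converts the
one-step recursion into a single optimization over the whole past. Its
first part is the quadratic case of the equivalence theorem of
\citet{mcmahan}, up to a shift of index for implicit filters. Summing
Eq.~\eqref{eq:incr} over rounds is the argument of his Strong FTRL Lemma.

\begin{theorem}\label{thm:ftrl}
For an admissible filter, $m_t$ minimizes
\[
 L_t(\theta)=\h\norm{\theta-m_0}_{P_0}^2
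 +\sum_{s=1}^t\Big(g_s\cdot(\theta-c_s)+\h\norm{\theta-c_s}_{Q_s}^2\Big).
\]
For every $u\in\R^d$ and $s\le t$,
\begin{equation}\label{eq:sum}
 P_t(m_t-u)=P_s(m_s-u)-\sum_{j=s+1}^t\big(g_j-Q_j(c_j-u)\big).
\end{equation}
Further,
\begin{equation}\label{eq:incr}
 L_t(m_t)-L_{t-1}(m_{t-1})=
 \begin{cases}
 \ \ \h\norm{\Delta_t}_{P_{t-1}}^2&\text{if the filter is implicit,}\\
 -\h\norm{\Delta_t}_{P_t}^2&\text{if it is explicit.}
 \end{cases}
\end{equation}
\end{theorem}

\begin{proof}
The quadratic $L_t$ has Hessian $P_t$. If $m_{t-1}$ minimizes $L_{t-1}$,
then
\[
 L_t(\theta)=L_{t-1}(m_{t-1})+\h\norm{\theta-m_{t-1}}_{P_{t-1}}^2
 +g_t\cdot(\theta-c_t)+\h\norm{\theta-c_t}_{Q_t}^2,
\]
and Eq.~\eqref{eq:mean} says that $\nabla L_t(m_t)=0$. This proves the
first claim by induction. Setting $\theta=m_t$ gives
Eq.~\eqref{eq:incr}, where in the explicit case we use
$g_t=-P_t\Delta_t$. Finally, by Eq.~\eqref{eq:mean},
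\[
 P_j(m_j-u)-P_{j-1}(m_{j-1}-u)=P_{j-1}\Delta_j+Q_j(m_j-u)=-g_j+Q_j(c_j-u),
\]
and summing over $j$ gives Eq.~\eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
For the EKF, Eqs.~\eqref{eq:mean} and~\eqref{eq:prec} follow from the
definition. For the Laplace filter, Eq.~\eqref{eq:mean} is the optimality
condition for $m_t$, and $Q_t=\bar H_t$.

Up to a constant, the VB objective at $\N(m,\Sigma)$ is
\[
 \E_{\N(m,\Sigma)}f_t+\h\norm{m-m_{t-1}}_{P_{t-1}}^2
 +\h\tr(P_{t-1}\Sigma)-\h\log\det\Sigma .
\]
As a function of $(m,\Sigma^{1/2})$ it is strictly convex with compact
sublevel sets, so it has a unique minimizer. The derivatives of
$\E f_t$ in $m$ and $\Sigma$ are $\E\nabla f_t$ and $\h\E\nabla^2f_t$
\citep{archambeau}. The optimality conditions are therefore
$P_{t-1}\Delta_t+\E_{q_t}\nabla f_t=0$ and $Q_t=\E_{q_t}\nabla^2f_t$, as
observed by \citet{lambert}. In particular
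$\Sigma_t\preceq\Sigma_{t-1}$.

For ADF, apply Theorem~\ref{thm:std}B to
$W(\theta)=\h\norm{\theta-m_{t-1}}_{P_{t-1}}^2+f_t(\theta)$. (The
Brascamp--Lieb inequality was used to control moment matching by
\citealp{dehaene}.) The identity $\E\nabla W=0$ is Eq.~\eqref{eq:mean},
and the Cram\'er--Rao bound gives $P_t\preceq P_{t-1}+\bar H_t$. For the
other direction, let $k=\beta_t\norm{\Sigma_{t-1}}$ and
$A(\theta)=\Sigma_{t-1}^{1/2}\nabla^2f_t(\theta)\Sigma_{t-1}^{1/2}$.
Since $0\preceq A\preceq kI$, we have $(I+A)^{-1}\preceq I-A/(1+k)$.
With $\bar A=\E_{\tilde q_t}A$, the Brascamp--Lieb inequality gives
\[
 P_{t-1}^{1/2}\Sigma_tP_{t-1}^{1/2}\ \preceq\ I-\frac{\bar A}{1+k}
 \ \preceq\ \Big(I+\frac{\bar A}{1+k}\Big)^{-1}.
\]
Inverting yields $Q_t\succeq\bar H_t/(1+k)$, and again
$\Sigma_t\preceq\Sigma_{t-1}$.
\end{proof}

\section{Convergence Analysis}\label{sec:analysis}

Throughout this section, $\lambda=\lambda_{\min}(P_0)$ and
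$\tau=\tr\Sigma_0$. Because $P_t$ is non-decreasing, we always have
$P_t\succeq\lambda I$ and $\E_{\pi_t}\norm{\theta-c_t}^2\le\tau$. We
start with the regret bound, which holds for every sequence of losses
obeying the pointwise inequalities in (A1), (A3) and (A4).

\begin{lemma}[Linear Regret Lemma]\label{lem:regret}
There is a constant $C$, depending only on $a$ and the prior, such that
every admissible filter satisfies, for all $T$,
\[
 \sum_{t=1}^T\big(f_t(c_t)+\norm{\Delta_t}^2\big)
 \le C+C\sum_{t=1}^T\big(f_t(0)+\beta_t+b_t+G_t^2\big).
\]
\end{lemma}

\begin{proof}
For an explicit filter,
$\norm{\Delta_t}_{P_t}^2=g_t^\top\Sigma_tg_t\le G_t^2/\lambda$. So in both
cases the increment in Eq.~\eqref{eq:incr} is at least
$\frac\lambda2\norm{\Delta_t}^2-G_t^2/\lambda$. Summing, and using
$L_T(m_T)\le L_T(0)$, we get
\begin{equation}\label{eq:ftrlbound}
 \sum_{t=1}^T\Big(g_t\cdot c_t-\h\norm{c_t}_{Q_t}^2
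 +\frac\lambda2\norm{\Delta_t}^2\Big)
 \le\h\norm{m_0}_{P_0}^2+\sum_{t=1}^T\frac{G_t^2}{\lambda}.
\end{equation}
Fix $t$, drop the subscript, and let $D=\E_\pi[\theta\cdot\nabla f(\theta)]$.
Since $\pi$ has mean $c$,
\[
 g\cdot c=D-\E_\pi\big[(\theta-c)\cdot(\nabla f(\theta)-\nabla f(c))\big]
 \ge D-\beta\tau .
\]
Choose $\delta>0$ so that $\kappa=1-(1+\delta)a/2$ is positive. For every
$\theta$,
\[
 c^\top\nabla^2f(\theta)\,c\le(1+\delta)\,\theta^\top\nabla^2f(\theta)\,\theta
 +(1+1/\delta)\,\beta\norm{\theta-c}^2 .
\]
Averaging over $\pi$, and using $Q\preceq\bar H$ and (A3), gives
$\norm{c}_Q^2\le(1+\delta)(aD+b)+(1+1/\delta)\beta\tau$. By convexity,
$D\ge\E_\pi f-f(0)\ge f(c)-f(0)$. Hence, for a constant $C'$,
\[
 g\cdot c-\h\norm{c}_Q^2\ \ge\ \kappa\big(f(c)-f(0)\big)-C'(b+\beta).
\]
Substituting this into Eq.~\eqref{eq:ftrlbound} proves the lemma.
\end{proof}

Two further lemmas, stated and proved at the end of the section, turn
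this bound into linear growth of $P_t$ and convergence of $m_t$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:growth} and~\ref{lem:conv}, almost surely
$e_t=m_t-\ts$ tends to zero and $P_t\succeq c(t+1)I$ for all $t\ge0$. In
this proof the positive finite constants $c$ and $C$ may depend on the
sample path, but not on $t$ or $T$.

\emph{The precision.} Let $H_t=\nabla^2f_t(\ts)$, and define
\[
 \omega_t(r)=\sup_{\norm{\theta-\ts}\le r}\norm{\nabla^2f_t(\theta)-H_t}\le\beta_t,
 \qquad s_t^2=\E_{\pi_t}\norm{\theta-\ts}^2,
\]
\[
 \epsilon_t=\Big(\E_{\pi_t}\,\omega_t(\norm{\theta-\ts})^2\Big)^{1/2}
 +\beta_t\min\{1,\beta_t\norm{\Sigma_{t-1}}\}.
\]
We have $s_t\le\norm{e_{t-1}}+\norm{e_t}+Ct^{-1/2}\to0$. Fix $r>0$. For
large $t$ we have $s_t\le r^2$ and $\norm{\Sigma_{t-1}}\le r$, and then
Markov's inequality gives
\[
 \epsilon_t\le\omega_t(r)+\beta_tr+\beta_t\min\{1,\beta_tr\}.
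\]
The right side is stationary, and its mean tends to zero with $r$ by
dominated convergence. The ergodic theorem therefore gives
$\epsilon_{1:T}=o(T)$ almost surely. By Eq.~\eqref{eq:prec},
\[
 \norm{Q_t-H_t}\le\norm{\bar H_t-H_t}+\norm{\bar H_t-Q_t}\le\epsilon_t .
\]
Since $H_{1:T}/T\to H$, it follows that $P_T/T\to H$.

\emph{The expansion.} Equation~\eqref{eq:sum} with $u=\ts$ and $s=0$ reads
\begin{equation}\label{eq:err}
 P_te_t=P_0e_0-S_t-\rho_{1:t},\qquad
 \rho_t=g_t-\nabla f_t(\ts)-Q_t(c_t-\ts).
\end{equation}
Taylor's theorem and the Cauchy--Schwarz inequality give
\[
 \norm{g_t-\nabla f_t(\ts)-H_t(c_t-\ts)}
 \le\E_{\pi_t}\big[\omega_t(\norm{\theta-\ts})\norm{\theta-\ts}\big]
 \le\epsilon_ts_t ,
\]
and so $\norm{\rho_t}\le2\epsilon_ts_t$. Define
\[
 U_T=T^{1/4}+\max_{0\le t\le T}(t+1)^{3/4}\norm{e_t},\qquad
 Y_T=\max_{1\le t\le T}\frac{\norm{S_t}}{t^{1/4}},\qquad
 \alpha_t=\frac1{t^{1/4}}\sum_{j=1}^t\frac{\epsilon_j}{j^{3/4}} .
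\]
Summation by parts shows that $\alpha_t\to0$. For $1\le j\le T$ we have
$s_j\le Cj^{-3/4}U_T$, and hence
\begin{equation}\label{eq:rho}
 \norm{\rho_{1:t}}\le C\alpha_tt^{1/4}U_T\qquad(1\le t\le T).
\end{equation}
By Eq.~\eqref{eq:err}, $(t+1)^{3/4}\norm{e_t}\le C(1+Y_T+\alpha_tU_T)$.
From some finite time on, which does not depend on $T$, the coefficient
$C\alpha_t$ is at most $1/2$. The earlier rounds contribute only a
constant to $U_T$. Therefore $U_T\le C(T^{1/4}+Y_T)$.

Doob's inequality on dyadic blocks gives
\[
 \E Y_T^2\le\sum_{j\ge0:\,2^j\le T}2^{-j/2}\cdot4\cdot2^{j+1}\tr V=O(\sqrt T).
\]
Thus $U_T=O_P(T^{1/4})$, and Eq.~\eqref{eq:rho} gives
$\rho_{1:T}=o_P(\sqrt T)$. Equation~\eqref{eq:expansion} now follows from
Eq.~\eqref{eq:err}, the limit $T\Sigma_T\to H^{-1}$, and
Theorem~\ref{thm:std}C.

\emph{The posterior.} We use a convexity argument in the manner of
\citet{hjort}. Let $Z_T=S_T/\sqrt T$. Under $\Pi_T$, the variable
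$w=\sqrt T(\theta-\ts)$ has density proportional to
$\exp(-w\cdot Z_T-B_T(w))$, where
\[
 B_T(w)=f_{1:T}\Big(\ts+\frac w{\sqrt T}\Big)-f_{1:T}(\ts)-w\cdot Z_T
 +\log\frac{q_0(\ts)}{q_0(\ts+w/\sqrt T)} .
\]
This function is convex and vanishes at $0$. When
$\norm w\le r\sqrt T$, its first three terms differ from
$w^\top H_{1:T}w/(2T)$ by at most $\norm w^2\omega_{1:T}(r)/(2T)$. So
almost surely $B_T(w)\to\h\norm w_H^2$ uniformly on compact sets.

Fix $M$, and take a sphere about the origin on which
$\h\norm w_H^2\ge(M+2)\norm w$. For large $T$ we have
$B_T(w)\ge(M+1)\norm w$ on this sphere, and by convexity also outside it.
Dominated convergence gives
\[
 \sup_{\norm z\le M}\int\Big|e^{-w\cdot z-B_T(w)}
 -e^{-w\cdot z-\frac12\norm w_H^2}\Big|\,dw\ \to\ 0 .
\]
The integral of the second exponential is bounded below, and $Z_T$ is
tight. Hence the law of $w$ under $\Pi_T$ is within $o_P(1)$ of
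$\N(-H^{-1}Z_T,H^{-1})$ in total variation. Under $q_T$ the law of $w$
is $\N(\sqrt Te_T,T\Sigma_T)$. By the first two steps, this is within
$o_P(1)$ of the same Gaussian.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By Theorem~\ref{thm:four} it suffices to check the hypotheses of
Theorem~\ref{thm:main}. We do so for any log-linear model with $M$
outcomes, which includes multinomial regression. Let the outcomes have
feature vectors $x^1,\dots,x^M$ with finite second moments, and let
\[
 f(\theta)=-\log p_y(\theta),\qquad p_i(\theta)\propto e^{x^i\cdot\theta}.
\]
Assume $\E\sum_{i,j}(x^i-x^j)(x^i-x^j)^\top\succ0$. Logistic regression is
the case of two outcomes, with feature vectors $x$ and $0$.

The Hessian of $f$ is the covariance of $x^i$ under $i\sim p(\theta)$. So
(A1) and (A4) hold with $\beta=\max_i\norm{x^i}^2$ and $G=2\sqrt\beta$.
The null space of the Hessian consists of those $v$ for which
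$v\cdot x^i$ is the same for all $i$, which gives (A2). Also,
\[
 \theta^\top\nabla^2f(\theta)\,\theta=\mathrm{Var}_{i\sim p}(\log p_i)
 \le\sum_ip_i\log^2p_i\le M,
\]
so (A3) holds with $a=0$.

For the probit loss, let $\ell=-\log\Phi$ and $\psi=\Phi'/\Phi$. Then
$\ell'=-\psi$ and $\ell''(z)=\psi(z)(z+\psi(z))\in(0,1)$, which gives (A1)
and (A2) with $\beta=\norm x^2$. For $z\le0$ we have $\psi(z)\ge|z|$, and
so $z^2\ell''(z)\le z^2\le z\ell'(z)$. For $z\ge0$, both $z^2\ell''(z)$ and
$z\ell'(z)$ are bounded, since $\psi\le2\Phi'$. Thus (A3) holds with $a=1$
and a constant $b$.

In a correctly specified model the scores are martingale differences,
and the information identity gives $V=H$.
\end{proof}

It remains to prove the two lemmas. The first breaks the circular
dependence between the mean and the precision.

\begin{lemma}\label{lem:growth}
Under (A1)--(A4), almost surely there are $c,C>0$ with
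$c(t+1)I\preceq P_t\preceq C(t+1)I$ for all $t\ge0$, and $m_t$ visits some
compact set infinitely often.
\end{lemma}

\begin{proof}
The upper bound follows from $Q_t\preceq\beta_tI$ and the ergodic
theorem. By Lemma~\ref{lem:regret}, there is a deterministic
$\Lambda\ge1$ such that almost surely
\begin{equation}\label{eq:avg}
 \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\big(f_t(c_t)+\norm{\Delta_t}^2\big)\le\Lambda .
\end{equation}
Almost surely, for all large $k$, we have $\nabla^2f_{1:k}(\ts)\succ0$, and
$f_{1:k}$ is larger on the unit sphere around $\ts$ than at $\ts$. The
latter makes the sublevel sets of $f_{1:k}$ bounded. Fix $k$ so that both
properties hold with probability greater than $3/4$.

Consider the windows $I_t=\{t+1,\dots,t+k\}$; all sums over $s$ below run
over $I_t$. Let $r=2k\sqrt\Lambda$, and define
\[
 R_t=\sup\Big\{\norm\theta:\ \sum_sf_s(\theta)\le8k\Lambda+r^2\sum_s\beta_s\Big\},
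\]
\[
 \nu_t=\frac{2^{-k}}{1+\sum_s\beta_s/\lambda}\,
 \inf\Big\{\lambda_{\min}\Big(\sum_s\nabla^2f_s(\theta_s)\Big):\
 \norm{\theta_s}\le R_t+r+\sqrt{2\tau}\text{ for all }s\Big\},
\]
with $\sup\emptyset=0$. These depend only on the data in the window, so
they form a stationary ergodic sequence.

When the window has the two properties above, $R_t$ is finite and
$\nu_t>0$. Indeed, by (A2) the null space of $\sum_s\nabla^2f_s(\theta_s)$
equals that of $\sum_s\nabla^2f_s(\ts)$, and the infimum is over a compact
set. So there are constants $R<\infty$ and $\nu>0$ such that the event
$\{R_t\le R,\ \nu_t\ge\nu\}$ has probability at least $3/4$. Call $t$
\emph{informative} when it occurs. Almost surely, the informative times
have density at least $3/4$.

Call $t$ \emph{cheap} if $\sum_s(f_s(c_s)+\norm{\Delta_s}^2)\le4k\Lambda$.
By Eq.~\eqref{eq:avg}, the cheap times have lower density at least $3/4$.
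Hence the times that are both cheap and informative have lower density
at least $1/2$.

Let $t$ be such a time. Every $c_s$ in the window is one of
$m_t,\dots,m_{t+k}$, so by the Cauchy--Schwarz inequality it is within
$r$ of $m_t$. Equation~\eqref{eq:selfbound} gives
$\sum_sf_s(m_t)\le8k\Lambda+r^2\sum_s\beta_s$, and so
$\norm{m_t}\le R_t\le R$. This proves the last claim.

Now draw $\theta_s\sim\pi_s$ independently. By Markov's inequality, with
probability at least $2^{-k}$ every $\theta_s$ is within $\sqrt{2\tau}$ of
$c_s$. Since $\sum_s\bar H_s=\E\sum_s\nabla^2f_s(\theta_s)$, the lower bound
in Eq.~\eqref{eq:prec} gives $\sum_sQ_s\succeq\nu_tI\succeq\nu I$. Each
round lies in at most $k$ windows, so
$\liminf_T\lambda_{\min}(P_T)/T\ge\nu/(2k)$. Together with
$P_t\succeq\lambda I$, this proves the lower bound.
\end{proof}

The second lemma is a direct form of the averaging method of
\citet{ljung}.

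\begin{lemma}\label{lem:conv}
Under (A1)--(A4), $m_t\to\ts$ almost surely.
\end{lemma}

\begin{proof}
Fix a sample path on which Lemma~\ref{lem:growth} and the ergodic limits
hold. Choose $M>0$ so that the compact set
$\mathcal K=\{F\le F(\ts)+M\}$ is visited infinitely often. Fix
$\gamma\in(0,1)$ so small that
\[
 \gamma\le\frac{c}{6\bar\beta}\qquad\text{and}\qquad
 \kappa:=\frac{\gamma}{3C}-\frac{8\bar\beta\gamma^2}{c^2}>0,
\]
and write $t'=t+\lceil\gamma t\rceil$. Below, $o(\cdot)$ refers to
$t\to\infty$ through times with $m_t\in\mathcal K$.

Let $v=\nabla F(m_t)$ and $D=\max_{t\le s\le t'}\norm{m_s-m_t}$. For
$t<j\le t'$,
\[
 \norm{g_j-Q_j(c_j-m_t)-\nabla f_j(m_t)}\le\beta_j\big(2D+\sqrt{\tr\Sigma_t}\big).
\]
The $\beta_j$ in this range sum to $\bar\beta\gamma t+o(t)$. By uniform
convergence on $\mathcal K$, we have
$\sum_{j=t+1}^s\nabla f_j(m_t)=(s-t)v+o(t)$ uniformly over $t\le s\le t'$.
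So Eq.~\eqref{eq:sum} with $u=m_t$ gives, for large $t$ and all such $s$,
\begin{equation}\label{eq:window}
 \norm{P_s(m_s-m_t)+(s-t)v}\le3\bar\beta\gamma tD+o(t).
\end{equation}
It follows that $cD\le\gamma\norm v+3\bar\beta\gamma D+o(1)$, and so
\begin{equation}\label{eq:D}
 D\le2\gamma\norm v/c+o(1).
\end{equation}
Taking $s=t'$ in Eq.~\eqref{eq:window} now gives
\[
 \norm{m_{t'}-m_t+\gamma t\,\Sigma_{t'}v}\le6\bar\beta\gamma^2\norm v/c^2+o(1).
\]
We have $t\,\Sigma_{t'}\succeq I/(3C)$, and $\nabla F$ is
$\bar\beta$-Lipschitz. Therefore
\begin{equation}\label{eq:descent}
 F(m_{t'})\le F(m_t)+v\cdot(m_{t'}-m_t)+\h\bar\beta D^2
 \le F(m_t)-\kappa\norm{\nabla F(m_t)}^2+o(1).
\end{equation}

Let $0<\delta<M/2$. On the part of $\mathcal K$ where
$F\ge F(\ts)+\delta$, we have $\kappa\norm{\nabla F}^2\ge2\zeta$ for some
$\zeta>0$. Start from a time $t_0$ with $m_{t_0}\in\mathcal K$, late enough
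that the error in Eq.~\eqref{eq:descent} is thereafter at most
$\min\{\delta,\zeta\}$. Put $t_{n+1}=t_n'$. If the excess risk at $t_n$
lies in $[\delta,M]$, it falls by at least $\zeta$ at $t_{n+1}$. If it is
below $\delta$, it is at most $2\delta$ at $t_{n+1}$. So $m_{t_n}$ stays in
$\mathcal K$, and its excess risk is at most $2\delta$ for all large $n$.
For such $n$, $\norm{\nabla F(m_{t_n})}^2\le4\bar\beta\delta$, and by
Eq.~\eqref{eq:D} the mean moves at most $O(\sqrt\delta)+o(1)$ between
$t_n$ and $t_{n+1}$. Letting $\delta\to0$ completes the proof.
\end{proof}

\section{Failure under Adaptive Designs}\label{sec:fail}

We now drop stationarity, but keep a correct model, bounded features and
persistent excitation.

\begin{theorem}\label{thm:fail}
Fix one of the four filters, the prior $\N(0,I)$ on $\R^2$, and
$\epsilon>0$. There are $\ts\in\R^2$, four vectors of norm at most one,
and a rule that chooses $x_t$ among them from the earlier labels, with
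the following property. If the labels follow the logistic model with
parameter $\ts$, then with probability at least $1-\epsilon$,
\[
 \liminf_{T\to\infty}\frac1T\,\lambda_{\min}\Big(\sum_{t=1}^Tx_tx_t^\top\Big)>0
 \qquad\text{and}\qquad
 x_t\cdot m_{t-1}\le x_t\cdot\ts-1\ \text{ for all }t .
\]
\end{theorem}

Maximum likelihood is consistent almost surely on this event, because
$S_T=o(T)$ while $\nabla^2f_{1:T}\succeq cTI$ near $\ts$.

The construction presents the same feature vector for a long phase. The
filter raises its margin on that vector and becomes very certain of it.
During the next phase it holds that margin almost fixed, and in doing so
makes the margin on a third vector negative. Four vectors suffice to
repeat this forever.

\begin{proof}
Let $u_n$, for $n\ge-1$, have period four, with
\[
 u_0=(1,5),\qquad u_1=(1,1),\qquad u_2=(-1,5),\qquad u_3=(-1,1).
\]
Consecutive vectors are linearly independent, and
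\begin{equation}\label{eq:cycle}
 u_n=-\tfrac52u_{n-1}+\tfrac32u_{n-2}\quad(n\text{ even}),\qquad
 u_n=\tfrac13u_{n-1}-\tfrac23u_{n-2}\quad(n\text{ odd}).
\end{equation}
We choose a large constant $K$, and then a much larger $N$. The symbols
$O(\cdot)$ and $\asymp$ hide absolute constants, while $O_K(\cdot)$ may
depend on $K$. Set
\[
 A=2\log K,\qquad \ts=(0,2A),\qquad m_0=0,\qquad
 P_0=Nu_0u_0^\top+\frac NKu_{-1}u_{-1}^\top .
\]
All four filters commute with invertible linear changes of the
parameter. The change $\theta\mapsto P_0^{1/2}\theta$ makes the prior
standard and gives the features squared norm $O(K/N)$, so we may work in
the present coordinates.

By Eq.~\eqref{eq:prec}, $Q_t=h_tx_tx_t^\top$ with $0<h_t\le1/4$. In phase
$n=1,2,\dots$ we present $u_n$ until the total $W_n$ of the $h_t$ in that
phase reaches $NK^n$. Thus $NK^n\le W_n\le2NK^n$. Let $\mu_n$ be the mean
at the end of phase $n$, with $\mu_0=0$.

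\emph{The geometry of a phase.} At the start of phase $n$ the precision
is $P=\sum_{j=-1}^{n-1}W_ju_ju_j^\top$, where $W_{-1}=N/K$ and $W_0=N$. In
an orthonormal basis whose first vector is parallel to $u_{n-1}$,
\[
 P_{11}\asymp NK^{n-1},\qquad P_{22}\asymp NK^{n-2},\qquad P_{12}=O(NK^{n-2}).
\]
Let $\Sigma=P^{-1}$ and $p_0=1/(u_n^\top\Sigma u_n)$. Inverting $P$ shows
that, for large $K$,
\begin{equation}\label{eq:geom}
 p_0\asymp NK^{n-2},\qquad \norm\Sigma=O(1/p_0),\qquad
 p_0\,|u_{n-1}^\top\Sigma u_n|=O(1/K).
\end{equation}
Count rounds from the start of the phase, and let $z_t=u_n\cdot m_t$ and
$p_t=1/(u_n^\top\Sigma_tu_n)$. By the Sherman--Morrison formula,
$p_t=p_{t-1}+h_t$, and $\Sigma_tu_n$ stays parallel to $\Sigma u_n$. So
$p_t/p_0=O(K^2)$ throughout the phase, and $p_t/p_0\asymp K^2$ at its end.
Every step $\Delta_t$ is parallel to $\Sigma u_n$, so
Eq.~\eqref{eq:geom} gives
\begin{equation}\label{eq:pivot}
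 |u_{n-1}\cdot(\mu_n-\mu_{n-1})|\le O(1/K)\,|u_n\cdot(\mu_n-\mu_{n-1})| .
\end{equation}

\emph{The margin during a phase.} Suppose $z_0\in[-3A,0]$. We claim that,
with conditional probability $1-O_K(1/p_0)$, the phase lasts
$O_K(NK^n)$ rounds, $z_t\le A+O(1)$ throughout, and $z_t=A+O(1)$ at the
end.

Let $\sigma^*=\sigma(u_n\cdot\ts)\ge1-K^{-4}$ be the probability of the
label $1$. By Eq.~\eqref{eq:mean}, $z_t-z_{t-1}$ equals
$y_t-\E_{\pi_t}\sigma(u_n\cdot\theta)$ divided by $p_{t-1}$ or $p_t$. Hence,
under $\pi_t$, the variable $u_n\cdot\theta$ has mean within $1/p_0$ of
$z_{t-1}$ and variance at most $1/p_0$. Using Eqs.~\eqref{eq:prec}
and~\eqref{eq:geom} as well, we obtain
\[
 p_t(z_t-z_{t-1})=y_t-\sigma(z_{t-1})+O(p_0^{-1/2}),\qquad
 h_t=\sigma'(z_{t-1})+O(p_0^{-1/2}).
\]
The quantity $J_t=p_t(\sigma^*-\sigma(z_t))$ is therefore nearly a
martingale:
\begin{align}
 J_t-J_{t-1}
 &=h_t\big(\sigma^*-\sigma(z_{t-1})\big)-p_t\big(\sigma(z_t)-\sigma(z_{t-1})\big)\notag\\
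 &=\sigma'(z_{t-1})(\sigma^*-y_t)+O(p_0^{-1/2}).\label{eq:J}
\end{align}
Note that $J_0/p_0\in[1/3,1]$. Let $\delta=\sigma(-3A)/2\le1/6$. Whenever
$|J_t-J_0|\le\delta p_0$, we have $J_t\asymp p_0$, and
\begin{equation}\label{eq:range}
 \sigma(z_t)\ge\sigma^*-\frac{J_t}{p_0}\ge\sigma(z_0)-\delta\ge\delta,
 \qquad
 \sigma(-z_t)=1-\sigma^*+\frac{J_t}{p_t}\asymp\frac{p_0}{p_t}.
\end{equation}
In that case $\sigma'(z_t)=\sigma(z_t)\sigma(-z_t)\ge2\eta$ for some
$\eta>0$ depending only on $K$. So, for large $N$, if the phase continues
then $h_{t+1}\ge\eta$.

Let $L=\lceil NK^n/\eta\rceil=O_K(p_0)$, and stop at round $L$ or at the
end of the phase, whichever comes first. Up to that time the error terms
in Eq.~\eqref{eq:J} total $O_K(\sqrt{p_0})$, which is at most
$\delta p_0/2$ for large $N$. By Doob's inequality, the martingale part
stays within $\delta p_0/2$ except with probability at most
$4L/(\delta p_0)^2=O_K(1/p_0)$. Outside this event
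$|J_t-J_0|\le\delta p_0$ up to the stopping time, so every $h_t$ is at
least $\eta$, and the phase ends by round $L$. The second part of
Eq.~\eqref{eq:range} gives the stated bounds on $z_t$. This proves the
claim.

\emph{Closing the cycle.} We show by induction that every phase starts
with $z_0\in[-3A,0]$, as long as the conclusions of the claim held in the
earlier phases. Phase $1$ starts with $z_0=0$. In any phase that starts in
this range and satisfies the claim, the right side of
Eq.~\eqref{eq:pivot} is $O(A/K)\le1$.

In particular $u_1\cdot\mu_1=A+O(1)$ and $|u_0\cdot\mu_1|\le1$. By
Eq.~\eqref{eq:cycle}, phase $2$ starts at $-\frac52A+O(1)$. For $n\ge3$,
both $u_{n-1}\cdot\mu_{n-1}$ and $u_{n-2}\cdot\mu_{n-1}$ equal $A+O(1)$, so
phase $n$ starts at $-A+O(1)$ or $-A/3+O(1)$. The constants here do not
depend on $n$, and all these values lie in $[-3A,0]$ for large $K$.

By Eq.~\eqref{eq:geom}, the failure probabilities sum to $O_K(1/N)$,
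which is at most $\epsilon$ for large $N$. If no phase fails, then on every
round $x_t\cdot m_{t-1}\le A+O(1)\le2A-1\le x_t\cdot\ts-1$. Finally, phase
$n$ lasts at least $4NK^n$ rounds. At a time $T$ in phase $n\ge3$ we have
$T=O_K(NK^n)$, while the two previous phases alone give the design matrix
a least eigenvalue at least of order $NK^{n-2}$.
\end{proof}

\section{Conclusions and Open Questions}

On stationary ergodic data, the four standard Gaussian filters for
logistic regression need no safeguards. They converge from any prior, and
under a correct model they are asymptotically equivalent to exact
Bayesian inference. Their FTRL form explains why: the penalties they
accumulate grow at most linearly, so their iterates must keep returning
to a region where the loss is curved. On adaptive designs the same
filters can make errors of constant size forever, so the linear rate in
Lemma~\ref{lem:regret} reflects a real limitation of these algorithms.

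Our guarantees are asymptotic, in a fixed dimension, and give no useful
bound on the length of the initial transient. They also leave out two
cases of practical interest. Poisson regression violates (A1) and (A3).
Filters with diagonal precision violate Eq.~\eqref{eq:prec}, and their
penalties need not be bounded.

Finally, the design in Theorem~\ref{thm:fail} is built to defeat the
filter. Designs produced by Thompson sampling are neither stationary nor
hostile, and we do not know whether the filters always converge on them.

\end{document}
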